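# Genealogical Searching: Short Proofs of the Depth Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*— The depth of a genealogical search is the number of steps one must go back in a noisy history to estimate the present to a given accuracy. Chazelle and Karntikoon analyzed such searches by means of optimal filtering, Perron–Frobenius theory, and Riccati equations. We prove their two main results, and their three other theorems, in a few lines each and without those tools. Three of the bounds come out sharper.**

## I. INTRODUCTION

Let $a_0,a_1,\ldots$ be signals related by $a_k=g_k(a_{k+1})$, so that larger indices lie further in the past, and let $\bar a_k$ be a noisy record of $a_k$. A *genealogical search* (*GS*) with known maps $g_k$ starts from $\hat a_t=\bar a_t$, for some $t\ge0$, and computes

$$\hat a_k=q_k\,g_k(\hat a_{k+1})+(1-q_k)\,\bar a_k\qquad(k=t-1,\ldots,0).\tag{1}$$

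The *depth* $\mathbb D_\rho$ is the least $t$ for which some choice of weights $q_k\in(0,1]$ makes the error of $\hat a_0$ at most $\rho$.

The notion is due to Chazelle and Karntikoon [3]. They prove five theorems and call two of them, Theorems 2.1 and 3.1, their main result. We prove all five, under their original numbers. Each of the following sections can be read on its own.

1) Economics: The proof in [3] finds the optimal weights and solves a recurrence for the optimal precision. Since the depth is a minimum over weights, any good choice will do. Using only the oldest record gives one half of the theorem, and a running average gives the other (Section II).

2) Linguistics: The proof in [3] bounds the ergodicity coefficients of the transition matrices, invokes submultiplicativity, and compares the matrix product with its stationary distribution. We follow the probability of a single event and need one inequality. The constant improves from 4 to 2, which is optimal (Section III).

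3) Machine learning: An invariant replaces the unrolling and term-by-term estimation of a recurrence. The error bound drops from $18\beta$ to $2\beta$, and the restriction $t\le1/\beta$ disappears (Section IV).

4) A Bayesian perspective: We never compute the full posterior. We discard every measurement to get the depth bound, and all but two to get the feasibility criterion (Section V).

### Discussion

We know of no treatment of these theorems other than [3], but the ideas we use are classical. Bounding an optimal filter by a suboptimal one is standard in Kalman filtering [2], [8]. It is the source of the savings in Sections II and V.

The argument of Section III, that averaging shrinks the range of a function, goes back to Markov's 1906 paper (see [10]) and is dual to Dobrushin's contraction inequality [4], [5]. For recent short proofs about ergodicity coefficients, see [1]. The proof in [3] can already be shortened with these known results. Two estimates then remain to be proved: a bound on the coefficient of each transition matrix, and Dobrushin's inequality. Applying Markov's argument directly to the sampling step leaves one. We claim only this shortcut, not the underlying principle.

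One correction is needed. The three logarithmic depth bounds in [3] must be rounded up to integers, which is also what their original proofs give. In Theorems 2.1 and 5.1, for example, unit initial variance and $\rho$ just below 1 force $\mathbb D_\rho\ge1$, while the unrounded bounds are close to 0. Section III has an example for Theorem 3.1. We therefore write the ceilings explicitly.

## II. ECONOMICS

In the cobweb model, each market-clearing price is an affine function of the previous one. The problem is to recover the current price from noisy records.

### A. The Model

The maps are $g_k(x)=c_k+d_kx$, with $0<|d_k|\le1$. The noise terms $\nu_k:=a_k-\bar a_k$ are independent, with mean zero and variance at most 1. Writing $\delta_k:=a_k-\hat a_k$, we measure the error by $\operatorname{Var}\delta_0$. The Lyapunov exponent is

$$\lambda=\sup_{n>0}\frac1n\ln|d_0\cdots d_{n-1}|\le0 .$$

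### B. Bounding the Depth

**Theorem 2.1.** *Let $0<\rho\le1$. Then $\mathbb D_\rho\le\lceil1/\rho\rceil-1$. If $\lambda<0$, then also*

$$\mathbb D_\rho\le\Big\lceil\frac1{2|\lambda|}\ln\frac1\rho\Big\rceil .$$

*Proof.* By (1), we have $\delta_t=\nu_t$ and

$$\delta_k=q_kd_k\,\delta_{k+1}+(1-q_k)\,\nu_k\qquad(k<t).\tag{2}$$

With $q_k=1$ for all $k<t$, we get $\delta_0=d_0\cdots d_{t-1}\nu_t$, whose variance is at most $e^{2\lambda t}$. This gives the second bound.

With $q_k=(t-k)/(t-k+1)$, the variables $S_k:=(t-k+1)\delta_k$ satisfy $S_t=\nu_t$ and $S_k=d_kS_{k+1}+\nu_k$. By independence, each step adds at most 1 to the variance. Thus $\operatorname{Var}S_0\le t+1$, that is, $\operatorname{Var}\delta_0\le1/(t+1)$. This gives the first bound. □

The first bound makes the $O(1/\rho)$ of [3] explicit. It is exact when all $d_k$ and all noise variances equal 1, since $\delta_0$ is then a convex combination of $\nu_0,\ldots,\nu_t$ and has variance at least $1/(t+1)$.

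Both bounds also hold for the particular weights of [3]. At each step, those weights minimize $\operatorname{Var}\delta_k=q_k^2d_k^2\operatorname{Var}\delta_{k+1}+(1-q_k)^2\operatorname{Var}\nu_k$. This expression is nondecreasing in $\operatorname{Var}\delta_{k+1}$, so by induction they do at least as well as ours.

## III. LINGUISTICS

In iterated learning, each speaker infers a language from sentences uttered by the previous one [6]. The question is how soon the first speaker's language stops mattering [9].

### A. The Model

A language is a probability distribution over a finite set $\mathcal H$ of hypotheses. Each $h\in\mathcal H$ defines a distribution $\mathbb P[d|h]$ over a finite set of data $d$ (the $m$-tuples of sentences). We omit data that no hypothesis can produce, and put

$$\Delta=\frac12\max_{h,h'}\sum_d\big|\mathbb P[d|h]-\mathbb P[d|h']\big| .$$

Speaker $k+1$ holds a hypothesis drawn from $a_{k+1}$ and uses it to generate $d$. Speaker $k$, who has her own positive prior, then adopts $h$ with its posterior probability $\mathbb P[h|k,d]$. The map $g_k$ is thus given by

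$$a_k(h)=\sum_{h',d}\mathbb P[h|k,d]\;\mathbb P[d|h']\;a_{k+1}(h').$$

The search runs the same chain from an arbitrary language $\bar a_t$, with $q_k=1$ for all $k<t$. Its error is $\max_{\bar a_t}\|a_0-\hat a_0\|_1$.

### B. Bounding the Depth

**Theorem 3.1.** *The error is at most $2\Delta^t$. Hence, for $0<\Delta<1$ and $0<\rho\le1$,*

$$\mathbb D_\rho\le\big\lceil\log_{1/\Delta}(2/\rho)\big\rceil .$$

*Proof.* Let $A=\{h:a_0(h)>\hat a_0(h)\}$. Let $f_k(h)$ be the probability that speaker 0 adopts a hypothesis in $A$ when the chain starts with speaker $k$ holding $h$. We claim that the values of $f_k$ lie in an interval of length $\Delta^k$.

For $k=0$, take $[0,1]$. Assume the claim for $k$, and let $c$ be the midpoint of the interval. The average $u(d):=\sum_h\mathbb P[h|k,d]f_k(h)$ is within $\Delta^k/2$ of $c$. Since $f_{k+1}(h)=\sum_d\mathbb P[d|h]\,u(d)$ and probabilities sum to 1, all $h,h'$ satisfy

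$$f_{k+1}(h)-f_{k+1}(h')=\sum_d\big(\mathbb P[d|h]-\mathbb P[d|h']\big)\big(u(d)-c\big)\le2\Delta\cdot\frac{\Delta^k}2 .$$

This proves the claim. Both $a_0(A)$ and $\hat a_0(A)$ are averages of $f_t$, so $\|a_0-\hat a_0\|_1=2\big(a_0(A)-\hat a_0(A)\big)\le2\Delta^t$. □

Bayes' rule played no part, so the theorem holds for any rule that selects a hypothesis from the data.

The factor 2 cannot be lowered. Take $m=1$ and two hypotheses, each producing a sentence of its own with probability $\Delta$ and a shared sentence otherwise. If every prior is $p=(1-\varepsilon,\varepsilon)$, then $g_k(x)=\Delta x+(1-\Delta)p$. With $a_k=p$ for all $k$ and $\bar a_t=(0,1)$, we get $\|a_0-\hat a_0\|_1=2(1-\varepsilon)\Delta^t$.

This also settles when the bound $\log_{1/\Delta}(4/\rho)$ of [3] holds without rounding. For $1/2\le\Delta<1$, it follows from our theorem because $\log_{1/\Delta}2\ge1$. For $0<\Delta<1/2$, it fails: choosing $\varepsilon$ and $\rho$ in the example so that $4\Delta^2<\rho<2(1-\varepsilon)\Delta$ gives $\mathbb D_\rho\ge2>\log_{1/\Delta}(4/\rho)$.

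## IV. MACHINE LEARNING

A diffusion model [7] adds noise to an image for $t$ steps and then removes it one step at a time. We bound the error of this round trip.

### A. The Model

As in [3], we work in one dimension with a constant noise rate $0<\beta\le1/2$. Put $\alpha_k=(1-\beta)^k$ and $s_k=1-\alpha_k$. Fix $a_0$ and, following the proof in [3], let $a_k=\sqrt{\alpha_k}\,a_0$. The decoder starts at $\hat a_t\sim\mathcal N(a_t,s_t)$ and, for $k=t,\ldots,2$, computes

$$\hat a_{k-1}=\frac1{\sqrt{1-\beta}}\Big(\hat a_k-\frac{\beta}{\sqrt{s_k}}\,\epsilon_\theta\Big)+\sigma_k,\qquad \epsilon_\theta=\frac{\hat a_k-a_k}{\sqrt{s_k}}+\gamma_k .\tag{3}$$

The variables $\sigma_k,\gamma_k$ are centered Gaussians, independent of one another and of $\hat a_t$, with $\operatorname{Var}\sigma_k=\beta$ and $\operatorname{Var}\gamma_k\le\beta^2$. The reconstruction error is $\mathcal E_t=\mathbb E\,\delta_1^2$, where $\delta_k=a_k-\hat a_k$.

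### B. Does the Number of Steps Matter?

If the decoder reversed the noising process exactly, $\hat a_k$ would have variance $s_k$ [7]. We show that the variance never exceeds twice that value.

**Theorem 4.1.** *For every $t\ge1$, we have $\mathcal E_t\le2\beta$.*

*Proof.* We prove $\mathbb E\,\delta_k^2\le2s_k$ by downward induction, the case $k=t$ being given. Let $k\ge2$ and write $s=s_{k-1}\ge\beta$, so that $s_k=(1-\beta)s+\beta\le(2-\beta)s$. By (3),

$$\delta_{k-1}=\sqrt{1-\beta}\,\frac{s}{s_k}\,\delta_k+\frac{\beta\gamma_k}{\sqrt{(1-\beta)s_k}}-\sigma_k .$$

Using independence and $\beta^4/(1-\beta)\le\beta^3\le\beta^2s$, we obtain

$$s_k\,\mathbb E\,\delta_{k-1}^2\le2(1-\beta)s^2+\beta^2s+\beta(2-\beta)s=2s\,s_k .$$

This completes the induction, and $s_1=\beta$. □

One may instead take $a_k$ to be the encoder's random output, with law $\mathcal N(\sqrt{\alpha_k}\,a_0,s_k)$. Then $\sqrt{\alpha_t}\,a_0-\hat a_t$ has mean square $2s_t$, so the same induction applies to $\sqrt{\alpha_k}\,a_0-\hat a_k$. The triangle inequality gives $\mathcal E_t\le(\sqrt{2\beta}+\sqrt\beta)^2<6\beta$, which is still below $18\beta$.

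## V. A BAYESIAN PERSPECTIVE

The signal is now observed only through linear measurements. Let $a_t\sim\mathcal N(\bar a_t,\mathbb I)$ express what is known at index $t$ and, for $k<t$, let

$$a_k=\mathbb J_ka_{k+1}+c_k,\qquad y_k=H_ka_k+\nu_k .$$

The $\nu_k$ are centered Gaussians, independent of one another and of $a_t$. The error is the spectral radius of the posterior covariance $\Sigma_0=\operatorname{Cov}[a_0\,|\,y_0,\ldots,y_{t-1}]$.

For jointly Gaussian variables, conditional variances do not depend on the values observed. By the law of total variance, therefore, *discarding measurements cannot decrease a posterior variance.*

### A. Bounding the Depth

**Theorem 5.1.** *Let $0<\sigma<1$ and $0<\rho\le1$. If $\|\mathbb J_k\|_2\le\sigma$ for all $k$, then*

$$\mathbb D_\rho\le\Big\lceil\frac{\log(1/\rho)}{2\log(1/\sigma)}\Big\rceil .$$

*Proof.* Discard all the measurements. Up to an additive constant, $a_0$ equals $\mathbb J_0\cdots\mathbb J_{t-1}a_t$. Hence every unit vector $x$ satisfies

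$$x^\top\Sigma_0x\le\operatorname{Var}(x^\top a_0)=\big\|(\mathbb J_0\cdots\mathbb J_{t-1})^\top x\big\|_2^2\le\sigma^{2t}.\qquad\square$$

### B. What If the Transitions Are Noisy?

Consider the scalar system $a_k=ja_{k+1}+\mu_k$ and $y_k=ha_k+\nu_k$, where $h>0$ and $q:=j^2\in(0,1)$. The variables $a_t,\mu_k,\nu_k$ are independent Gaussians, with positive variances that do not depend on $t$ or $k$. We write $\operatorname{Prec}$ for the reciprocal of the variance.

**Theorem 5.4.** *If $h^2\operatorname{Prec}\nu+(1-q)\operatorname{Prec}\mu\ge1/\rho$, then $\mathbb D_\rho$ is finite.*

*Proof.* Put $r=h^2\operatorname{Prec}\nu>0$ and $v=(\operatorname{Var}\mu)/(1-q)$. Observing $y_k$ multiplies the density of $a_k$ by a factor proportional to $e^{-r(a_k-y_k/h)^2/2}$, so it adds $r$ to the precision.

Discard all measurements except $y_0$ and $y_1$. As $t\to\infty$, the variance $\operatorname{Var}a_1=v+q^{t-1}(\operatorname{Var}a_t-v)$ tends to $v$. For large $t$, then, $\operatorname{Prec}[a_1|y_1]=r+\operatorname{Prec}a_1\ge1/v$. It follows that $\operatorname{Var}[a_0|y_1]\le qv+\operatorname{Var}\mu=v$, and so

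$$1/\Sigma_0\ge\operatorname{Prec}[a_0|y_0,y_1]\ge r+1/v\ge1/\rho.\qquad\square$$

## VI. CONCLUSIONS

None of the five theorems of [3] requires the exact error of the search. The exact formulas derived there, which we do not reprove, carry more information than the theorems use. Theorem 5.1, for instance, holds with no measurements at all. Those formulas should be most useful for expanding maps, where an old record alone no longer suffices and the measurements must do the work.
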